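\documentclass[a4paper,11pt,oneside,reqno]{amsart}
\usepackage[width=15cm,height=22cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\smin}{s_{\min}}

\begin{document}

\title[A short proof of the Ben Arous--Dang estimate]{A Short Proof of the Ben Arous--Dang Estimate for I.I.D.\ Diagonal Perturbations of Permutation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B52, 60B20, 60G50}
\keywords{Smallest singular value, random permutations, Schur test, perpetuities}

\begin{abstract}
Let $M$ be an $N\times N$ permutation matrix and let $D$ be diagonal with i.i.d.\ entries $d_i$. Suppose that $|d_1|$ has a H\"older continuous distribution function and that $\bbE|d_1|^{2\theta}=1$ for some $\theta>0$. We give a short, self-contained proof of the lower tail estimate of Ben Arous and Dang for the smallest singular value of $D+M$. The proof treats all $\theta$ at once and removes their logarithmic correction. Under a slightly stronger moment assumption, we also show that $\smin^2(D+M)$ has exact order $N^{-1/\theta}$ in probability when $M$ is uniform and independent of $D$.
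\end{abstract}

\maketitle

\section{Introduction}

Quantitative invertibility is a basic ingredient in the spectral theory of non-Hermitian random matrices. Rudelson and Vershynin \cite{RV} established it for sums of a fixed matrix and a Haar unitary matrix. Ben Arous and Dang \cite{BD} obtained a counterpart for $D+M$, where $M$ is a permutation matrix and $D$ is diagonal with i.i.d.\ entries. Their main result, Theorems~1.6 and~1.7 of \cite{BD}, bounds the lower tail of the smallest singular value $\smin(D+M)$.

For a single cycle, $D+M$ is a periodic bidiagonal matrix. Trefethen, Contedini and Embree \cite{TCE} had studied resolvents of such matrices through products of consecutive diagonal entries. The same products appear in the work of Basak, Paquette and Zeitouni \cite{BPZ} on small singular values of bidiagonal matrices. For the estimate of \cite{BD}, we know of no proof other than the original one.

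That proof splits the inverse into a triangular part and a rank-one part, and bounds both in Hilbert--Schmidt norm. This produces a double sum over the increments of a random walk. Its analysis uses an excursion decomposition, asymptotics for ladder epochs, the Kesten--Goldie theorem \cite{Kesten,Goldie}, and large deviations for heavy-tailed sums. The determinant is handled by exponential tilting.

In this paper we keep the cyclic symmetry of the inverse, and bound its norm by its largest absolute row or column sum. All these sums have the same law, so there is only one scalar random variable to estimate. A short induction controls its numerator. Its denominator contains one diagonal entry which is absent from the numerator, and we integrate over that entry. None of the probabilistic tools listed above is needed.

\subsection{Statements of results}

For a permutation $\sigma$ of $\{1,\dots,N\}$, let $M_\sigma$ have entry $1$ at each position $(i,\sigma(i))$ and $0$ elsewhere. Let $d_1,d_2,\dots$ be i.i.d.\ complex random variables, and put
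\[
D=\operatorname{diag}(d_1,\dots,d_N),\qquad A=D+M_\sigma .
\]
If the cycles of $\sigma$ have lengths $N_1,\dots,N_K$, write
\[
L(k,\sigma)=\sum_{i=1}^K e^{-kN_i}.
\]
We make two assumptions.
\begin{enumerate}
\item[A1.] $|d_1|$ is not almost surely constant, and $\bbE|d_1|^{2\theta}=1$ for some $\theta>0$.
\item[A2.] There are $C>0$ and $\rho\in(0,1]$ with $\bbP[x<|d_1|<x+h]\le Ch^\rho$ for all $x,h>0$.
\end{enumerate}
Both hold in the setting of \cite{BD}, where the equation in A1 defines $\theta$ and A2 is hypothesis H4. Below, $C$ and $c$ denote positive constants which may change from line to line. They depend only on the law of $|d_1|$ and on the exponent $\delta_0$.

\begin{theorem}\label{main}
Assume A1 and A2, and fix $0<\delta_0<\theta\rho/(2\theta+\rho)$. There are $k_0,C>0$ such that, for all $N$, all $\sigma$, all $0<\delta\le\delta_0$ and all $t>0$,
\begin{equation}\label{eq:main}
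\bbP[\smin^2(A)\le t]\le C\,L(k_0,\sigma)\,t^\delta+C\,N t^\theta .
\end{equation}
\end{theorem}

The asymptotic statements follow by substitution.

\begin{corollary}\label{cor}
With the assumptions and notation of Theorem~\ref{main}, the following hold.
\begin{enumerate}
\item $\bbP[\smin^2(A)\le t]\le CNt^\alpha$ for all $\sigma$, all $t>0$ and all $0<\alpha\le\delta_0$.

\item If $\sigma=\sigma_N$ satisfies $L(k_0,\sigma_N)=o(N^{\delta/\theta})$, then for every $u>0$
\begin{equation}\label{eq:tight}
\limsup_{N\to\infty}\bbP[\smin^2(A)\le uN^{-1/\theta}]\le Cu^\theta ,
\end{equation}
and the sequence $(N^{1/\theta}\smin^2(A))^{-1}$ is tight.

\item The conclusions of (2) also hold if $\sigma_N$ is uniform and independent of $D$.

\item Let $\theta>1$. In cases (2) and (3), $(N\log N\,\smin^2(A))^{-1}\to0$ in probability. If $\sigma_N$ is deterministic with $L(k_0,\sigma_N)=O(N^{1-\theta+\delta})$, for instance a single cycle, then for every $u>0$
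\begin{equation}\label{eq:rate}
\bbP\Big[\smin^2(A)\le \frac{u}{N\log N}\Big]=o(N^{1-\theta}),
\end{equation}
and the convergence is almost sure when $\theta>2$.
\end{enumerate}
\end{corollary}

\begin{remark}
Item (1) of Theorems~1.6 and~1.7 in \cite{BD} is \eqref{eq:main} with an extra factor $(\log\frac1t)^\theta$ in the last term. It is stated for $\theta<1$, and for $\theta>1$ when $t=O(1/(N\log N))$. Since the logarithm vanishes at $t=1$, it has to be read for $t\le t_0$ with $t_0<1$ fixed, and it then follows from \eqref{eq:main}. Items (2)--(4) of those theorems follow from Corollary~\ref{cor}, except for the clause corrected in the next remark. In particular, \eqref{eq:tight} shows that the upper limits in \cite[(1.35), (1.36), (1.41)]{BD} are zero.
\end{remark}

\begin{remark}
Theorem~1.7(3) of \cite{BD} asserts a rate $O(N^{1-\theta})$ in \eqref{eq:rate}, and almost sure convergence for $\theta>2$, assuming only $L(k_0,\sigma_N)=o(N^{\delta/\theta})$. The proof there is written for a single cycle, a case covered above. In the stated generality both claims are false.

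Indeed, let $d_1$ be uniform on $[-\frac54,-\frac12]$. The hypotheses of \cite{BD} hold, and $\theta>2$ because $\bbE|d_1|^4<1$. For $\sigma_N=(1\ \cdots\ N-1)(N)$ we have $L(k_0,\sigma_N)\le2$ and $\smin(A)\le|1+d_N|$. The events $\{|1+d_N|^2\le1/(N\log N)\}$ have probability of order $(N\log N)^{-1/2}$, which contradicts the rate. They are independent, so almost surely infinitely many of them occur.
\end{remark}

Our last result shows that the scale $N^{-1/\theta}$ is the right one. It plays no part in the proof of Theorem~\ref{main}.

\begin{theorem}\label{upper}
Assume A1 and $\bbE[|d_1|^{2\theta}\log^+|d_1|]<\infty$. There is $c>0$ such that, for all $N$, all $\sigma$ and $0<t\le1$,
\begin{equation}\label{eq:upper}
\bbP[\smin^2(A)\ge t]\le\prod_{i=1}^K\min\big(1,\,3e^{-cN_it^\theta}\big).
\end{equation}
If $\sigma$ is uniform and independent of $D$, this probability is at most $3/(cNt^\theta)$.
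\end{theorem}

Thus, if A2 holds as well, $N^{1/\theta}\smin^2(A)$ and its reciprocal are both tight for uniform permutations and for single cycles. There is no transition at $\theta=1$.

\begin{remark}
Theorem~\ref{upper} is a version of \cite[Theorem~1.8]{BD}. The logarithmic moment is not listed there, but it is a hypothesis of the Kesten--Goldie theorem used in that paper. The dependence on the cycles is not stated there either. Some such dependence is necessary, since $\smin(A)\ge1$ when $\sigma$ is the identity and $d_1>0$ almost surely.
\end{remark}

\subsection{Organization of the paper}
Section~\ref{sec:cycle} reduces the problem to one cycle, and Section~\ref{sec:det} contains the linear algebra. The proof of Theorem~\ref{main} is completed in Section~\ref{sec:main}. Corollary~\ref{cor} and Theorem~\ref{upper} are proved in Sections~\ref{sec:cor} and~\ref{sec:upper}. Appendix~\ref{app} is needed only for Theorem~\ref{upper}.

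\section{Cycle decomposition}\label{sec:cycle}

We begin with the same reduction as \cite{BD}. The coordinate vectors $e_i$ indexed by one cycle of $\sigma$ span a subspace which is invariant under $D$ and $M_\sigma$. Hence $A$ is an orthogonal direct sum of independent blocks $A_1,\dots,A_K$, and
\begin{equation}\label{eq:blocks}
\smin(A)=\min_{1\le i\le K}\smin(A_i).
\end{equation}
After relabelling its coordinates, a block of size $n$ has the law of $A$ for $N=n$ and $\sigma=(1\ 2\ \cdots\ n)$.

\section{Deterministic bounds}\label{sec:det}

Throughout, we write
\[
a_i=|d_i|,\qquad \Pi_j=a_1\cdots a_j,\qquad Z_n=\Pi_0+\Pi_1+\dots+\Pi_{n-1},
\]
with empty products equal to $1$. In this section $N=n$, $\sigma=(1\ 2\ \cdots\ n)$, and the indices of $a_i$, $d_i$ and $e_i$ are read modulo $n$. Going round the cycle in either direction, define
\[
R_i^+=\sum_{j=0}^{n-1}a_ia_{i+1}\cdots a_{i+j-1},\qquad
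R_i^-=\sum_{j=0}^{n-1}a_{i-1}a_{i-2}\cdots a_{i-j}.
\]
Let $R$ be the largest of these $2n$ numbers.

\begin{lemma}\label{det}\
\begin{enumerate}
\item $|1-\Pi_n|\le R\,\smin(A)$.
\item $a_i\cdots a_j\,\smin(A)\le1+\Pi_n$ for $1\le i\le j\le n-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A=M_\sigma(I-W)$, where $W=-M_\sigma^{-1}D$ is the weighted shift $We_i=-d_ie_{i+1}$. Then $W^n=zI$ with $z=(-1)^nd_1\cdots d_n$. Therefore $G=I+W+\dots+W^{n-1}$ satisfies
\[
G(I-W)=(I-W)G=(1-z)I,\qquad |G_{i+j,\,i}|=a_i\cdots a_{i+j-1}\quad(0\le j<n).
\]
The absolute column sums of $G$ are the $R_i^+$, and its absolute row sums are the $R_i^-$. Hence $\|G\|\le R$. This is Schur's test \cite{Schur}: by Cauchy--Schwarz,
\[
\|Gv\|^2\le\sum_i R\sum_j|G_{ij}||v_j|^2\le R^2\|v\|^2 .
\]
As $M_\sigma$ is unitary, every unit vector $v$ satisfies
\[
|1-\Pi_n|\le|1-z|=\|G(I-W)v\|\le R\,\|Av\|,
\]
which is (1). For (2), take $v=Ge_i$. Then $\|v\|\ge a_i\cdots a_j$ and $\|Av\|=|1-z|\le1+\Pi_n$.
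\end{proof}

\section{The case of i.i.d.\ entries}

\subsection{Proof of Theorem~\ref{main}}\label{sec:main}

Let $\varphi(s)=\bbE[a_1^s]$. By A1 and the strict form of Jensen's inequality,
\[
0<\varphi(s)<1\qquad\text{for }0<s<2\theta .
\]
Put $q=\varphi(\theta)$. We first bound $Z_n$ by counting its large terms. For $x\ge0$, let
\[
V_n(x)=\#\{0\le j<n:\ x\Pi_j\ge1\}.
\]

\begin{lemma}\label{visits}
Assume A1. For all $x\ge0$ and all integers $n\ge0$ and $m\ge1$,
\begin{align}
\bbP[V_n(x)\ge m]&\le q^{m-1}\min(x^\theta,x^{2\theta}),\label{eq:visits}\\
\bbP[xZ_n\ge1]&\le Cx^{2\theta}.\label{eq:Z}
\end{align}
\end{lemma}

The case $m=1$ of \eqref{eq:visits} is Lundberg's inequality, and \eqref{eq:Z} is the upper bound in the Kesten--Goldie theorem without its exact constant. Here is a direct proof.

\begin{proof}
We prove \eqref{eq:visits} by induction on $n$, starting from $V_0=0$. We have
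\[
V_{n+1}(x)=\mathbf 1_{\{x\ge1\}}+V_n'(xa_1),
\]
where $V_n'$ is the copy of $V_n$ built from $a_2,a_3,\dots$. Condition on $a_1$ and use the induction hypothesis. If $x<1$, then
\[
\bbP[V_{n+1}(x)\ge m]\le q^{m-1}\,\bbE[(xa_1)^{2\theta}]=q^{m-1}x^{2\theta}.
\]
If $x\ge1$, there is nothing to prove for $m=1$, while for $m\ge2$
\[
\bbP[V_{n+1}(x)\ge m]\le q^{m-2}\,\bbE[(xa_1)^{\theta}]=q^{m-1}x^{\theta}.
\]
In each case we have obtained the smaller of the two powers of $x$. This proves \eqref{eq:visits}.

Now suppose that $xZ_n\ge1$. Since $\sum_{m\ge1}1/(2m^2)<1$, there is an $m$ for which the $m$-th largest of $x\Pi_0,\dots,x\Pi_{n-1}$ is at least $1/(2m^2)$. In other words, $V_n(2m^2x)\ge m$. By \eqref{eq:visits},
\[
\bbP[xZ_n\ge1]\le x^{2\theta}\sum_{m\ge1}q^{m-1}(2m^2)^{2\theta}=Cx^{2\theta}.\qedhere
\]
\end{proof}

The second lemma uses the fact that $Z_n$ does not involve $a_n$.

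\begin{lemma}\label{small}
Assume A1 and A2, and let $\delta=\delta_0$. There is $r\in(0,1)$ such that, for all $n\ge1$ and $\varepsilon>0$,
\[
\bbP\big[\,|1-\Pi_n|\le\varepsilon Z_n\le\tfrac12\,\big]\le Cnr^{n-1}\varepsilon^{2\delta}.
\]
\end{lemma}

\begin{proof}
Put $w=2\delta/\rho$ and $s=2\theta(1-w)$. The condition $0<\delta<\theta\rho/(2\theta+\rho)$ gives
\[
0<w<1,\qquad 2\delta<1,\qquad 2\delta<s<2\theta .
\]
Fix $y>0$ and $0<h\le\frac12$. If $|1-ya_n|\le h$, then $a_n$ lies in an interval of length $2h/y$ contained in $[1/(2y),\infty)$. By A2, Markov's inequality, and the bound $\min(X,Y)\le X^wY^{1-w}$,
\[
\bbP[\,|1-ya_n|\le h\,]\le C\min\big((h/y)^\rho,\,y^{2\theta}\big)\le Ch^{2\delta}y^{s-2\delta}.
\]
The final bound also holds for $y=0$, when the event is empty.

Condition on $a_1,\dots,a_{n-1}$ and apply this with $y=\Pi_{n-1}$ and $h=\varepsilon Z_n$. The probability in the lemma is then at most $C\varepsilon^{2\delta}\,\bbE[Z_n^{2\delta}\Pi_{n-1}^{s-2\delta}]$. Since $2\delta<1$, we have $Z_n^{2\delta}\le\sum_{j<n}\Pi_j^{2\delta}$, and so
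\[
\bbE\big[Z_n^{2\delta}\,\Pi_{n-1}^{s-2\delta}\big]\le\sum_{j=0}^{n-1}\varphi(s)^j\varphi(s-2\delta)^{n-1-j}\le nr^{n-1},
\]
where $r=\max(\varphi(s),\varphi(s-2\delta))<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The claim is trivial for $t\ge1$, and for $t<1$ it suffices to treat $\delta=\delta_0$. Let $\varepsilon=\sqrt t$, and consider first a single cycle of length $n$. Each of the $2n$ pairs $(\Pi_n,R_i^\pm)$ is obtained from $(\Pi_n,Z_n)$ by permuting $a_1,\dots,a_n$, so it has the same law. By Lemma~\ref{det}(1) and a union bound,
\[
\bbP[\smin(A)\le\varepsilon]\le2n\,\bbP\big[\,|1-\Pi_n|\le\varepsilon Z_n\big].
\]
Split the last event according to whether $\varepsilon Z_n>\frac12$. Then \eqref{eq:Z} and Lemma~\ref{small} give
\[
\bbP[\smin^2(A)\le t]\le Cnt^\theta+Cn^2r^{n-1}t^\delta\le Cnt^\theta+Ce^{-k_0n}t^\delta,
\]
with $k_0=\frac12\log\frac1r$. For general $\sigma$, use \eqref{eq:blocks} and sum over the cycles.
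\end{proof}

\subsection{Proof of Corollary~\ref{cor}}\label{sec:cor}

Item (1) is trivial for $t\ge1$. For $t<1$, it follows from \eqref{eq:main} with $\delta=\alpha$, because $L(k_0,\sigma)\le N$ and $\alpha<\theta$. In particular $\smin(A)>0$ almost surely. Item (2) follows by taking $t=uN^{-1/\theta}$.

A uniform permutation has on average $1/n$ cycles of length $n$, for each $n\le N$. Hence
\[
\bbE[L(k_0,\sigma_N)]\le\sum_{n\ge1}\frac{e^{-k_0n}}{n}<\infty ,
\]
and averaging \eqref{eq:main} over $\sigma_N$ gives (3).

The first claim of (4) follows from tightness, as $N^{1/\theta}=o(N\log N)$. For $t=u/(N\log N)$ and $L(k_0,\sigma_N)=O(N^{1-\theta+\delta})$, both terms of \eqref{eq:main} are $O(N^{1-\theta}(\log N)^{-\delta})$. This proves \eqref{eq:rate}. When $\theta>2$ these probabilities are summable for every $u$, and the Borel--Cantelli lemma applies. \qed

\subsection{Proof of Theorem~\ref{upper}}\label{sec:upper}

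As in \cite{BD}, the upper bound comes from one large product of consecutive entries. Consider a single cycle of length $n$, and let $x=3/\sqrt t$. By Lemma~\ref{det}(2), $\smin^2(A)<t$ as soon as $\Pi_n\le1$ and $a_i\cdots a_j\ge x$ for some $1\le i\le j\le n-1$. Markov's inequality gives $\bbP[\Pi_n>1]\le q^n$. By Lemma~\ref{runs} below, and since $t\le1$,
\[
\bbP[\smin^2(A)\ge t]\le q^n+2e^{-cnt^\theta}\le3e^{-cnt^\theta}
\]
for $c$ small enough. Now \eqref{eq:upper} follows from \eqref{eq:blocks} and the independence of the blocks.

For uniform $\sigma$, the length of the cycle containing $1$ is uniform on $\{1,\dots,N\}$. Keeping only this cycle in \eqref{eq:upper}, we obtain the bound $\frac3N\sum_{n\ge1}e^{-cnt^\theta}\le3/(cNt^\theta)$. \qed

\appendix

\section{Large increments of a random walk with negative drift}\label{app}

The following lemma about the walk $\log\Pi_j$ is a rough form of a classical estimate; see Iglehart \cite{Iglehart} for exact asymptotics. We derive it from Lemma~\ref{visits} and Wald's martingale.

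\begin{lemma}\label{runs}
Assume A1 and $\bbE[a_1^{2\theta}\log^+a_1]<\infty$. For all $n\ge1$ and $x>1$,
\[
\bbP[\,a_i\cdots a_j<x\ \text{ for all }1\le i\le j\le n-1\,]\le2\exp(-cnx^{-2\theta}).
\]
\end{lemma}

\begin{proof}
Summing \eqref{eq:visits} over $m$ and letting $n\to\infty$, we get
\begin{equation}\label{eq:green}
\sum_{j\ge0}\bbP[\Pi_j\ge y]\le\frac{y^{-2\theta}}{1-q}\qquad(y>0).
\end{equation}
Define $b\in(0,1)$ by $b^{2\theta}=\frac12$. Let $T$ be the first time $j$ with $\Pi_j\notin(b,x)$, and let $p=\bbP[\Pi_T\ge x]$. Taking $y=b$ in \eqref{eq:green} gives $\bbE T\le2/(1-q)$. The nonnegative martingale $\Pi_j^{2\theta}$ is bounded strictly before time $T$, so optional stopping gives $\bbE[\Pi_T^{2\theta}]=1$. Hence, for any $\Lambda\ge2$,
\begin{equation}\label{eq:stop}
1\le\tfrac12+(\Lambda x)^{2\theta}p+\bbE[\Pi_T^{2\theta};\ \Pi_T>\Lambda x].
\end{equation}

If $T=j+1$ and $\Pi_T>\Lambda x$, then $a_{j+1}>\Lambda$ and $\Lambda x/a_{j+1}<\Pi_j<x$. For a fixed $a>\Lambda$, the interval $(\Lambda x/a,x)$ is covered by at most $\log_2a$ intervals of the form $[y,2y]$. For each of them, \eqref{eq:green} gives
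\[
\sum_{j\ge0}\bbE[\Pi_j^{2\theta};\ y\le\Pi_j\le2y]\le\frac{4^\theta}{1-q}.
\]
Since $a_{j+1}$ is independent of $\Pi_j$, the last term of \eqref{eq:stop} is at most
\[
\frac{4^\theta}{1-q}\,\bbE[a_1^{2\theta}\log_2a_1;\ a_1>\Lambda].
\]
Choose $\Lambda$, independently of $x$, so that this is at most $\frac14$. Then $p\ge\frac14(\Lambda x)^{-2\theta}$.

Now restart the product from $1$ after each exit from $(b,x)$. By Wald's identity, the mean number of factors used up to the first exit at the top is $\bbE T/p\le Cx^{2\theta}$. Let $\ell=\lceil2Cx^{2\theta}\rceil$. By Markov's inequality, with probability at least $\frac12$ some product of consecutive terms of $a_1,\dots,a_\ell$ is at least $x$. The sequence $a_1,\dots,a_{n-1}$ contains $\lfloor(n-1)/\ell\rfloor\ge n/\ell-1$ disjoint stretches of length $\ell$. By independence, the probability in the lemma is at most $2^{1-n/\ell}\le2\exp(-cnx^{-2\theta})$.
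\end{proof}

\end{document}
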